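\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\MMD{\mathrm{MMD}}
\def\Adv{\mathrm{Adv}}
\def\Dsin{D^{\mathrm{sin}}}
\def\Dmal{D^{\mathrm{Mal}}}

\title{MMD Is Nearly Optimal among Small-Memory\\ Two-Sample Tests against Weak Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FastMMD compares two samples through a few running sums. Its authors suggested that other circular discrepancies, or other norms for combining them, would give tests beyond the maximum mean discrepancy (MMD). We show how little any test with small memory can gain over MMD. Consider an arbitrary test that reads $n$ pairs of observations in a fixed order, and let $S$ be its number of passes times its number of memory bits. For every null distribution we construct one normalized kernel, depending on the test and on that distribution, with the following property. If the test detects an alternative whose density ratio is within $c/((S+\log n)\log n)$ of one, then this alternative has squared MMD at least $c/(n(S+\log n)\log^2 n)$. The constant $c$ is absolute and the dimension plays no role. A one-pass MMD test with logarithmic memory therefore detects all these alternatives from $O((S+\log n)\log^2 n)$ times as many observations. Running time and random bits are not counted. For polylogarithmic $S$ and fixed dimension, the theorem determines several minimax rates up to logarithmic factors. For frequency laws such as the Gaussian, the $L_p$ ensemble of sine or Mallows circular discrepancy has rate $n^{-1/\max(p,2)}$, although its rate without a memory limit is $n^{-1/2}$ for every finite $p$. The max-sliced Wasserstein distance on $[0,1]^d$, $d\ge3$, has the same rate $n^{-1/d}$ as the Wasserstein distance. Sobolev alternatives of smoothness $\beta$ have rate $n^{-\beta/(2\beta+d)}$.
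\end{abstract}

\section{Introduction}

A two-sample test decides whether two sets of observations come from one distribution. A standard statistic for this purpose is the maximum mean discrepancy (MMD), the distance between the two sample means in the feature space of a kernel \citep{Gretton12}. Its exact evaluation visits all pairs of observations, so the whole data set has to be kept.

Much work has gone into reducing this cost. The linear-time statistic of \citet{Gretton12} and the $B$-test \citep{Zaremba13} use only some of the pairs. FastMMD \citep{Zhao15} replaces the kernel by random Fourier features \citep{Rahimi07} and needs only a few running sums for each frequency. Minimax rates have since been reached in subquadratic time, under various assumptions, by \citet{Domingo23}, \citet{Choi24}, \citet{Chatalic25} and \citet{Choi26}. Each of these methods takes MMD as given and asks how cheaply it can be approximated.

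\citet{Zhao15} also raised a different question. They interpreted MMD as an ensemble of circular discrepancy: wrap the data around a random circle, compare the two wrapped samples with a sine function, and take an $L_2$ average over circles. They proposed replacing the sine by the Mallows distance, or the $L_2$ average by another norm. Such metrics can be much stronger than MMD. Can they still be used by a test that, like FastMMD, keeps only a short summary of the data? More generally, can \emph{any} test of this kind see differences that no kernel sees? The question covers tests that choose features adaptively, train a classifier online, or store selected observations.

Known lower bounds for bounded memory are mainly of two types. The first type bounds the product of memory and sample size for structured families of alternatives. It covers independent coordinates \citep{Shamir14,Braverman16} and uniformity testing \citep{Diakonikolas19}. The closest result to ours is that of \citet{Dagan18}, which requires a condition on higher-order correlations among the alternatives and a signal that is polynomially small in their number. The second type was initiated by \citet{Raz16,Raz17} and developed by \citet{Garg18,Garg20,Garg21}, and by \citet{Lyu23} for a constant number of passes. It applies to strong signals and to more general families, but its sample bounds are a small power of the number of alternatives. Such a loss does not determine the exponent of a minimax rate. Connections between memory and statistical queries were studied by \citet{Steinhardt16}.

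We prove a bound of the first type for an arbitrary family of alternatives. The only requirement is that the signal in a single observation be somewhat smaller than the reciprocal of the memory. To our knowledge, neither this bound nor the resulting comparison with MMD was known. The contributions are as follows.

1. For every bounded-memory test and every null distribution there is a kernel whose MMD is large on all the weak alternatives that the test detects (Theorem~\ref{thm:main}). The test may make several passes. With polylogarithmic memory and passes, it saves at most a polylogarithmic factor in sample size over an MMD test on these alternatives.

2. We settle both proposals of \citet{Zhao15} for such tests, up to logarithmic factors, when the frequency law has a density bounded below on some ball (Theorem~\ref{thm:circle}). For $p\le2$ the $L_p$ ensemble is dominated by an MMD and can be tested at rate $n^{-1/2}$. For $p>2$ the rate becomes $n^{-1/p}$, and recovering $n^{-1/2}$ needs the product of memory and passes to be polynomial in $n$.

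3. We find the corresponding rates, again up to logarithmic factors, for the Wasserstein and max-sliced Wasserstein distances on a cube of dimension at least three, and for Sobolev alternatives on a torus (Theorems~\ref{thm:wass} and~\ref{thm:sob}). In each case an MMD test attains the rate.

\section{MMD and Tests with Bounded Memory}

We first fix the kernels and the model of computation, and then state the main theorem. Observations lie in a standard Borel space $\mathcal X$. The samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ are independent, and $n\ge2$.

\subsection{Overview of MMD}

\begin{definition}
A \emph{kernel} is a function $K(x,y)=\sum_{k\ge1}\phi_k(x)\phi_k(y)$, where the $\phi_k$ are real measurable functions and $K(x,x)<\infty$ for all $x$. If $K(x,x)$ is integrable under $P$ and $Q$, then
\[
\MMD_K^2(P,Q)=\sum_{k\ge1}\Big(\int\phi_k\,\mathrm d(P-Q)\Big)^2 .
\]
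The kernel is \emph{normalized for $P$} if $\int K(x,x)\,\mathrm dP(x)\le1$.
\end{definition}

The main example is a shift-invariant kernel $K(x-y)=\int\cos(\omega'(x-y))\,\mathrm d\mu(\omega)$, where $\mu$ is a probability measure on $\R^d$. It is normalized for every $P$. Writing $\varphi_P$ for the characteristic function, we have
\begin{equation}\label{eq:fourier}
\MMD_K^2(P,Q)=\int|\varphi_P(\omega)-\varphi_Q(\omega)|^2\,\mathrm d\mu(\omega).
\end{equation}

\subsection{Tests with Bounded Memory}

\begin{definition}
A test with $r$ passes and $s$ bits has a state in a set of size at most $2^s$ and a random seed $\xi$ independent of the data. In each pass it reads $(X_1,Y_1),\dots,(X_n,Y_n)$ in this order. At step $t$ of pass $i$ it replaces its state $m$ by $f_{i,t}(m,X_t,Y_t,\xi)$, where $f_{i,t}$ is any measurable function. The initial state is a function of $\xi$, and the decision is a function of $\xi$ and the final state. We call it an \emph{$S$-bit test} if $rs\le S$. Its \emph{advantage} is
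\[
\Adv(P,Q)=\Pr\nolimits_{P,Q}[\text{\rm reject}]-\Pr\nolimits_{P,P}[\text{\rm reject}] .
\]
\end{definition}

The seed and the time spent on an update are free, in both the upper and the lower bounds. FastMMD with $L$ frequencies and polynomial precision is an $O(L\log n)$-bit test. So is a test that trains a model with $L$ parameters in one pass at the same precision.

Algorithm~\ref{alg} turns any kernel into a test with logarithmic memory. It projects the feature space on one random direction, which is the usual device for sketching a Euclidean norm \citep{Alon99,Indyk06}.

\begin{algorithm}[!htbp]
\caption{One-pass MMD test}\label{alg}
\textbf{Input:} Stream $(X_t,Y_t)_{t=1}^n$; kernel $K$ with features $\phi_k$.\\
\textbf{Output:} Accept or reject $P=Q$.
\begin{algorithmic}[1]
\STATE Let the seed be independent standard normal variables $\xi_k$. Put $G(x)=\sum_k\xi_k\phi_k(x)$ where the series converges, and $G(x)=0$ elsewhere.
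\STATE Let $\widetilde G$ be $G$ clipped to $[-n,n]$ and rounded toward zero to a multiple of $1/n$.
\STATE With $Z_t=\widetilde G(X_t)-\widetilde G(Y_t)$, accumulate $U=\sum_tZ_t$ and $V=\sum_tZ_t^2$.
\STATE Reject if $U^2>3V$.
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{cl:upper}
Algorithm~\ref{alg} uses one pass and at most $8\lceil\log_2n\rceil+5$ bits. It rejects with probability at most $1/3$ whenever $P=Q$. It rejects with probability at least $2/3$ whenever $\int K(x,x)\,\mathrm d(P+Q)\le3$ and $\MMD_K(P,Q)\ge1200/\sqrt n$.
\end{claim}

The proof is in Appendix~A.1. We have not optimized any constants.

\subsection{Optimality Guarantees}

For the rest of the paper put
\begin{equation}\label{eq:par}
\ell=\lceil\log_2n\rceil,\qquad \Lambda=2S+\ell+4,\qquad \tau_0=\frac1{16\Lambda\ell}.
\end{equation}
A \emph{weak perturbation} of $P$ is a measurable $h$ with $\int h\,\mathrm dP=0$ and $|h|\le\tau_0$. It defines the \emph{weak alternative} $\mathrm dQ_h=(1+h)\,\mathrm dP$. If $S$ is polylogarithmic in $n$, then so is $1/\tau_0$. Weak alternatives can therefore be far larger than the usual local alternatives of size $n^{-1/2}$.

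\begin{theorem}[Domination by MMD]\label{thm:main}
For every $S$-bit test and every distribution $P$ there is a kernel $K$, normalized for $P$, such that every weak alternative $Q$ with $\Adv(P,Q)\ge1/3$ satisfies
\begin{equation}\label{eq:main}
\MMD_K^2(P,Q)\ge\frac1{3072\,n\Lambda\ell^2}.
\end{equation}
If $P$ is uniform on the torus $\R^d/\Z^d$, there is also a continuous shift-invariant kernel with $K(0)\le1$ such that \eqref{eq:main} holds for every weak alternative all of whose translates have advantage at least $1/3$.
\end{theorem}

One kernel serves all the detected alternatives, however many there are. By Claim~\ref{cl:upper}, Algorithm~\ref{alg} with this kernel detects each of them in one pass over $O(n\Lambda\ell^2)$ pairs. In the shift-invariant case the dominating metric is an ensemble of circular discrepancy in the original sense of \citet{Zhao15}.

The kernel is obtained by duality from the following averaged bound. Inner products and norms are those of $L_2(P)$.

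\begin{theorem}[Memory and Sample Size]\label{thm:avg}
Let $\lambda$ be a finitely supported distribution on weak perturbations of $P$, and put $\sigma_\lambda^2=\sup_{\|f\|\le1}\E_{h\sim\lambda}\langle h,f\rangle^2$. Every $S$-bit test satisfies
\[
\E_{h\sim\lambda}\Adv(P,Q_h)\le\frac16+512\,n\Lambda\ell^2\sigma_\lambda^2 .
\]
\end{theorem}

Spectral quantities such as $\sigma_\lambda^2$ are familiar from statistical query lower bounds \citep{Feldman17}. They depend only on the pairwise inner products of the perturbations. We will use the following special case.

\begin{claim}\label{cl:orth}
Let $h_1,\dots,h_J$ be orthogonal weak perturbations with $|h_j|\le\tau\le\tau_0$. If $J>3072\,\tau^2n\Lambda\ell^2$, then no $S$-bit test has advantage at least $1/3$ against every $Q_{h_j}$. In particular this holds if $J>6n/S$.
\end{claim}

\noindent{\bf Proof:} For the uniform $\lambda$, Bessel's inequality gives $\sigma_\lambda^2\le\tau^2/J$. Apply Theorem~\ref{thm:avg}, and note that $3072\,\tau_0^2n\Lambda\ell^2=12n/\Lambda\le6n/S$. \qed

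\medskip
The proofs of Theorems~\ref{thm:main} and~\ref{thm:avg} are in Appendices~A.2--A.4. They follow the likelihood ratio of the memory state rather than that of the data. On each dyadic interval of time we cap this ratio at $1+1/(4\ell)$. Given the caps on shorter intervals, an exponential martingale shows that few alternatives can exceed the cap on the next interval. The bound on their fraction is proportional to the length of the interval. Each dyadic level therefore loses probability in proportion to $n$, which is what preserves the exponent.

Discarding computation paths that reveal too much is an idea of \citet{Raz16,Raz17}. Bounding a conditional mean by an exponential moment and the information in the conditioning event is also standard \citep{Russo16}. The new ingredient is to combine the two through caps at all dyadic scales.

\subsection{Sharpness of the Guarantees}

The dependence on $S$ is needed in both places where it occurs in Theorem~\ref{thm:main}. Let $P$ be uniform on $\{-1,1\}^d$. For orthogonal perturbations of norm $\tau$ and any normalized kernel, Bessel's inequality gives $\sum_j\MMD_K^2(P,Q_{h_j})\le\tau^2$.

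First take $h_j(x)=\tau x_j$ for $j\le d$, with $d\ge2$. By Hoeffding's inequality, the $d$ coordinate sums detect all these alternatives with $n=O(\tau^{-2}\log d)$ and $S=O(d\log n)$. The alternatives are weak when $\tau$ is small enough, and one of them has squared MMD at most $\tau^2/d$. So \eqref{eq:main} is sharp up to logarithmic factors.

Next take $\tau$ times each of the $2^d-1$ nonconstant parity functions, with $\tau=2^{-d/3}$. A test that stores $n=\Theta(d\tau^{-2})$ observations and checks every parity detects all of them, with $S=nd$. One of them has squared MMD $O(\tau^5)$, whereas the right side of \eqref{eq:main} is of order $\tau^4/d^5$. Here $\tau=\Theta(\ell/\sqrt S)$. Thus a restriction to weak alternatives is necessary, and the power of $S$ in $1/\tau_0$ cannot be lowered below $1/2$.

\section{Ensembles of Circular Discrepancy}

We now return to the two generalizations proposed by \citet{Zhao15}.

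\subsection{Sine and Mallows Ensembles}

For $\omega\in\R^d$, let $P^\omega$ be the law of $\omega'X$ modulo $2\pi$ when $X\sim P$. The circle carries its arc-length metric.

\begin{definition}
The sine and Mallows circular discrepancies at frequency $\omega$ are
\begin{align*}
\eta_{\mathrm{sin}}(\omega)&=\sup_{y}\int\sin(y-\theta)\,\mathrm d(P^\omega-Q^\omega)(\theta)=|\varphi_P(\omega)-\varphi_Q(\omega)|,\\
\eta_{\mathrm{Mal}}(\omega)&=\sup_{\mathrm{Lip}(g)\le1}\int g\,\mathrm d(P^\omega-Q^\omega).
\end{align*}
For a probability measure $\mu$ on $\R^d$ and $1\le p<\infty$, the \emph{ensembles} $\Dsin_p(P,Q)$ and $\Dmal_p(P,Q)$ are the $L_p(\mu)$ norms of these two functions.
\end{definition}

By \eqref{eq:fourier}, $\Dsin_2$ is the MMD of the shift-invariant kernel $K$ associated with $\mu$. The statistical theory of the Mallows distance on one circle is developed by \citet{Hundrieser21}. The next claim compares all the ensembles with a single MMD.

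\begin{claim}\label{cl:compare}
Let $K^*(\Delta)=\frac6{\pi^2}\sum_{k\ge1}k^{-2}K(k\Delta)$, so that $K^*(0)=1$. With $q=\max(p,2)$,
\[
\Dsin_p(P,Q)\le\Dmal_p(P,Q)\le\pi\,\MMD_{K^*}(P,Q)^{2/q}.
\]
\end{claim}

\noindent{\bf Proof:} The sine is $1$-Lipschitz, which gives the first inequality. A $1$-Lipschitz function $g$ on the circle has Fourier coefficients with $\sum_kk^2|\widehat g(k)|^2\le1$. Its Fourier series converges absolutely, and the Cauchy--Schwarz inequality gives
\[
\eta_{\mathrm{Mal}}(\omega)^2\le2\sum_{k\ge1}k^{-2}|\varphi_P(k\omega)-\varphi_Q(k\omega)|^2 .
\]
Integration yields $(\Dmal_2)^2\le\frac{\pi^2}3\MMD_{K^*}^2$. Since $\eta_{\mathrm{Mal}}\le\pi$, we obtain $(\Dmal_p)^q\le(\Dmal_q)^q\le\pi^{q-2}(\Dmal_2)^2\le\pi^q\MMD_{K^*}^2$. \qed

\subsection{Separation Rates}

\begin{definition}
Given a discrepancy $D$ and a class of pairs $(P,Q)$, let $\epsilon_D(n,S)$ be the infimum of those $\epsilon$ for which some $S$-bit test rejects with probability at most $1/3$ on every pair with $P=Q$, and at least $2/3$ on every pair with $D(P,Q)\ge\epsilon$. Let $\epsilon_D(n,\infty)$ be the same quantity for unrestricted tests.
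\end{definition}

In the next three theorems we assume
\begin{equation}\label{eq:range}
8\lceil\log_2n\rceil+5\le S\le n .
\end{equation}

\begin{theorem}[Rates for Circular Ensembles]\label{thm:circle}
Suppose $\mu$ has a density that is bounded below by a positive constant on some ball of $\R^d$. Let $D$ be $\Dsin_p$ or $\Dmal_p$, with $1\le p<\infty$, on the class of all pairs of distributions on $\R^d$. Assume \eqref{eq:range}. There are constants $c,C>0$, depending only on $d$, $p$ and $\mu$, such that
\[
cn^{-1/2}\le\epsilon_D(n,\infty)\le Cn^{-1/2}.
\]
For $p\le2$ the same bounds hold for $\epsilon_D(n,S)$. For $p>2$,
\[
\frac{c}{S^{1-1/p}\log n}\,n^{-1/p}\le\epsilon_D(n,S)\le Cn^{-1/p}.
\]
\end{theorem}

The proof is in Appendix~A.5. The assumption on $\mu$ holds for the Gaussian, Laplacian and Mat\'ern kernels. The choice $p=2$ made by MMD is thus the largest for which the rate $n^{-1/2}$ is compatible with polylogarithmic $S$. For $p>2$, that rate requires
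\[
S\ge c\,n^{(p-2)/(2p-2)}/\log^2n .
\]
In particular, a one-pass test that keeps polylogarithmically many bits for each circle then needs polynomially many circles, however they are chosen.

\section{Further Applications}

\subsection{Wasserstein and Max-Sliced Wasserstein Distances}

Let $W_1(P,Q)=\sup_{\mathrm{Lip}(f)\le1}\int f\,\mathrm d(P-Q)$. The max-sliced distance $\overline W_1$ restricts the supremum to functions of the form $g(\omega'x)$ with $|\omega|=1$ and $\mathrm{Lip}(g)\le1$. Slicing is a common way to avoid the slow rates of $W_1$; see \citet{Tran25} for a test based on the average over directions. With polylogarithmic $S$, the maximum over directions no longer gives this benefit.

\begin{theorem}\label{thm:wass}
Let $d\ge3$, and let $D$ be $W_1$ or $\overline W_1$ on the class of all pairs of distributions on $[0,1]^d$. Under \eqref{eq:range},
\[
\frac{c}{S^{1-1/d}\log n}\,n^{-1/d}\le\epsilon_D(n,S)\le Cn^{-1/d},
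\qquad\text{while}\qquad \epsilon_{\overline W_1}(n,\infty)\le Cn^{-1/2}.
\]
The constants $c,C>0$ depend only on $d$.
\end{theorem}

\subsection{Smooth Alternatives}

\begin{theorem}\label{thm:sob}
Let $\beta>0$. Consider all pairs of densities on $\R^d/\Z^d$ whose difference $u$ satisfies $\sum_{k\in\Z^d}|k|^{2\beta}|\widehat u(k)|^2\le1$, and let $D=\|u\|_2$. Under \eqref{eq:range},
\[
c\min\Big\{(nS\log^2n)^{-\frac\beta{2\beta+d}},\ \frac1{S\log n}\Big\}\le\epsilon_D(n,S)\le Cn^{-\frac\beta{2\beta+d}} .
\]
The constants $c,C>0$ depend only on $d$ and $\beta$.
\end{theorem}

Both proofs are in Appendix~A.6. The exponent $\beta/(2\beta+d)$ is the classical one for estimating a density. For bounded densities, unrestricted tests have the better exponent $2\beta/(4\beta+d)$ \citep{Ingster87,Schrab23}. This is the exponent that \citet{Choi26} reach in near-linear time in fixed dimension. The densities in our lower bound are at most $2$. On the torus, the better exponent therefore requires $S\ge c\,n^{\min(d,2\beta)/(4\beta+d)}/\log^2n$, whatever the running time.

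\section{Conclusions}

Against weak alternatives, a test with polylogarithmic memory and passes can be replaced by an MMD test at a polylogarithmic cost in sample size. This reduces the design of such tests, in principle, to the choice of a kernel. It also gives the separation rates of the circular ensembles and of several other metrics up to logarithmic factors.

The kernel in Theorem~\ref{thm:main} depends on the null distribution and comes from a minimax argument, so we do not obtain an efficient way to find it. The theorem does not cover alternatives with large density ratios. The largest admissible perturbation lies, up to logarithms, between $1/S$ and $1/\sqrt S$, and its exact order remains open. So does the exact dependence on $S$ in Theorems~\ref{thm:circle}--\ref{thm:sob}.

\section*{Appendix}

\subsection*{A.1 Proof of Claim~\ref{cl:upper}}

Throughout the pass, $nU$ is an integer in $[-2n^3,2n^3]$ and $n^2V$ is an integer in $[0,4n^5]$. There are at most $25n^8\le2^{8\ell+5}$ states.

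Suppose $P=Q$. Given the seed, the $Z_t$ are independent and symmetric. Given also their absolute values, $U^2$ has mean $V$. Markov's inequality gives $\Pr[U^2>3V]\le1/3$.

Now assume the two conditions in the claim. The series for $G$ converges almost surely at each $x$, and it converges in $L_2$ of the product of the law of the seed with $P+Q$. Hence $m=\int G\,\mathrm d(P-Q)$ is a centered normal variable with variance $\MMD_K^2$, and $v=\int G^2\,\mathrm d(P+Q)$ has mean at most $3$. Except with probability $0.08+1/12$, we have $|m|\ge120/\sqrt n$ and $v\le36$. Fix such a seed.

Since $|G-\widetilde G|\le(1+G^2)/n$,
\[
|\E U|\ge n|m|-(2+v)\ge120\sqrt n-38\ge82\sqrt n .
\]
Since $|\widetilde G|\le|G|$, we have $\E Z_t^2\le2v\le72$. Each of the events $V>864n$ and $|U-\E U|>\sqrt{864n}$ has probability at most $1/12$. Outside them, $|U|>52\sqrt n$ and $\sqrt{3V}<51\sqrt n$, so the test rejects. The total failure probability is at most $0.08+3/12<1/3$. \qed

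\subsection*{A.2 Preliminary for the Proof of Theorem~\ref{thm:avg}}

The seed and the first sample have the same law under $(P,P)$ and $(P,Q_h)$. We condition on both. It then suffices to treat a deterministic test that reads only $Y_1,\dots,Y_n$. By appending observations that the test ignores, we make the length of the stream $N=2^\ell<2n$. Put
\[
\delta=\frac1{4\ell},\qquad \kappa=\frac{2\Lambda}\delta .
\]
Then $(1+\delta)^\ell\le2$, $\tau_0\le\delta$ and $2\kappa\tau_0=1$.

\medskip\noindent{\bf Transition matrices.}
A \emph{tuple} $w=(w^1,\dots,w^r)$ lists one state for each pass. There are at most $2^S$ tuples. Let $F_t(w,y)$ be the tuple obtained by applying, in each coordinate $i$, the update of pass $i$ at step $t$ with observation $y$. Define stochastic matrices indexed by tuples,
\[
T_t(w,w')=\int\one\{F_t(w,y)=w'\}\,\mathrm dP(y),\qquad
T_t^h(w,w')=\int\one\{F_t(w,y)=w'\}\,\mathrm dQ_h(y).
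\]
For an interval $I=(a,b]$ of integers, let $T_I=T_{a+1}\cdots T_b$, and define $T_I^h$ likewise. An empty product is the identity. Inequalities and minima of matrices are entrywise.

\medskip\noindent{\bf Dyadic caps.}
A dyadic interval has the form $(j2^k,(j+1)2^k]\subseteq(0,N]$. For a singleton $I=\{t\}$ put $A_I^h=T_t^h$. For a longer dyadic interval $I$, with left half $I'$ and right half $I''$, put
\[
B_I^h=A_{I'}^hA_{I''}^h,\qquad A_I^h=\min\{B_I^h,(1+\delta)T_I\},\qquad E_I^h=B_I^h-A_I^h .
\]
Let $\mathcal B_I(u,v)$ be the set of $h$ in the support of $\lambda$ for which $B_I^h(u,v)>(1+\delta)T_I(u,v)$. These are the alternatives for which the cap is active at $(u,v)$.

We have $A_I^h\le(1+\delta)T_I$ for every dyadic $I$; for singletons this follows from $|h|\le\delta$. Thus $B_I^h\le(1+\delta)^2T_I$, and
\begin{equation}\label{eq:excess}
0\le E_I^h(u,v)\le2\delta\,T_I(u,v)\,\one\{h\in\mathcal B_I(u,v)\}.
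\end{equation}
Induction on the length of $I$ also gives
\begin{equation}\label{eq:below}
A_I^h\le B_I^h\le T_I^h .
\end{equation}

\medskip\noindent{\bf Expansion around the null.}
Fix a dyadic $I=(a,b]$ of length at least two. For $a\le t<b$, the binary expansion of $t-a$ splits $(a,t]$ into at most $\ell$ dyadic intervals of decreasing length. Let $W_t^h$ be the product of their matrices $A^h$, from left to right. Thus $W_a^h$ is the identity, and
\begin{equation}\label{eq:prefix}
0\le W_t^h\le2\,T_{(a,t]}\qquad(a\le t<b).
\end{equation}
Put $W_b^h=B_I^h$. Let $\mathcal D(I)$ be the set of dyadic intervals of length at least two that are strictly contained in $I$.

To pass from $t-1$ to $t$, append the singleton $\{t\}$ and repeatedly merge the last two intervals while they have equal length. The merges produce exactly the dyadic intervals $J=(c,t]\subseteq I$ of length at least two. A merge with $J\ne I$ replaces the current product $W_c^hB_J^h$ by $W_c^hA_J^h$, and no cap is applied when $J=I$. Therefore
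\[
W_t^h=W_{t-1}^hT_t^h-\sum_{c:\,(c,t]\in\mathcal D(I)}W_c^hE_{(c,t]}^h\qquad(a<t\le b).
\]
Write $T_t^h=T_t+(T_t^h-T_t)$, multiply on the right by $T_{(t,b]}$, and sum over $t$. The sum telescopes to
\begin{equation}\label{eq:expand}
B_I^h=T_I+\Gamma_I^h-L_I^h,
\end{equation}
where the signal term and the loss term are
\[
\Gamma_I^h=\sum_{t\in I}W_{t-1}^h(T_t^h-T_t)T_{(t,b]},\qquad
L_I^h=\sum_{(c,t]\in\mathcal D(I)}W_c^hE_{(c,t]}^hT_{(t,b]}\ge0 .
\]

Call a pair $(u,v)$ \emph{common for $I$} if $T_I(u,v)\ge e^{-\Lambda}$, and \emph{rare for $I$} otherwise. The next two claims control the signal term and the frequency of active caps on common pairs.

\begin{claim}\label{cl:signal}
Let $\pi$ be any distribution on the support of $\lambda$. If $(u,v)$ is common for $I$, then
\[
\big|\E_{h\sim\pi}\Gamma_I^h(u,v)\big|\le\Big(\frac\delta2+\frac{8\Lambda|I|\sigma_\pi^2}\delta\Big)T_I(u,v).
\]
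\end{claim}

\noindent{\bf Proof:} Start at $M_a=u$ and put $M_t=F_t(M_{t-1},Y_t)$, with independent $Y_t\sim P$. For $t\in I$ and each $w$ with $T_{(a,t-1]}(u,w)>0$, define
\[
g_{t,w}(y)=\E_{h\sim\pi}\bigg[\frac{W_{t-1}^h(u,w)}{T_{(a,t-1]}(u,w)}\,h(y)\bigg].
\]
For other $w$ we have $W_{t-1}^h(u,w)=0$, and we put $g_{t,w}=0$. By \eqref{eq:prefix} the ratio lies in $[0,2]$. So $\int g_{t,w}\,\mathrm dP=0$, $|g_{t,w}|\le2\tau_0$, and
\[
\|g_{t,w}\|=\sup_{\|f\|\le1}\langle g_{t,w},f\rangle\le2\sup_{\|f\|\le1}\E_{h\sim\pi}|\langle h,f\rangle|\le2\sigma_\pi .
\]
The definition of $g_{t,w}$ gives, for every tuple $w'$,
\[
\E_{h\sim\pi}\big[W_{t-1}^h(T_t^h-T_t)\big](u,w')=\E\big[g_{t,M_{t-1}}(Y_t)\,\one\{M_t=w'\}\big].
\]
Put $H=\sum_{t\in I}g_{t,M_{t-1}}(Y_t)$. The observations after time $t$ are independent of those up to time $t$, so
\begin{equation}\label{eq:cond}
\E_{h\sim\pi}\Gamma_I^h(u,v)=\E\big[H\,\one\{M_b=v\}\big]=T_I(u,v)\,\E[H\mid M_b=v].
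\end{equation}

Since $\kappa|g_{t,w}|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, we have $\int e^{\pm\kappa g_{t,w}}\,\mathrm dP\le\exp(4\kappa^2\sigma_\pi^2)$. Conditioning on the past at each step gives $\E e^{\pm\kappa H}\le\exp(4\kappa^2|I|\sigma_\pi^2)$. By Jensen's inequality,
\[
\exp\big(\pm\kappa\,\E[H\mid M_b=v]\big)\le\frac{\E e^{\pm\kappa H}}{T_I(u,v)}\le\exp\big(\Lambda+4\kappa^2|I|\sigma_\pi^2\big).
\]
Take logarithms, divide by $\kappa=2\Lambda/\delta$, and use \eqref{eq:cond}. \qed

\begin{claim}\label{cl:few}
If $(u,v)$ is common for $I$, then $\lambda(\mathcal B_I(u,v))\le16\Lambda|I|\sigma_\lambda^2/\delta^2$.
\end{claim}

\noindent{\bf Proof:} Write $\mathcal B=\mathcal B_I(u,v)$ and assume $\lambda(\mathcal B)>0$. Let $\pi$ be $\lambda$ conditioned on $\mathcal B$. Then $\sigma_\pi^2\le\sigma_\lambda^2/\lambda(\mathcal B)$. For each $h\in\mathcal B$, Eqn.~\eqref{eq:expand} and $L_I^h\ge0$ give $\Gamma_I^h(u,v)>\delta\,T_I(u,v)$. Claim~\ref{cl:signal} now yields
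\[
\delta<\frac\delta2+\frac{8\Lambda|I|\sigma_\lambda^2}{\delta\,\lambda(\mathcal B)},
\]
which is the required bound. \qed

\subsection*{A.3 Proof of Theorem~\ref{thm:avg}}

Let $I=(0,N]$. Call a pair of tuples $(u,v)$ \emph{consistent} if $u^1$ is the initial state and $u^{i+1}=v^i$ for $1\le i<r$. Let $\mathcal C$ be the set of consistent pairs, and let $\mathcal A\subseteq\mathcal C$ consist of those for which $v^r$ is an accepting state.

For each data sequence there is exactly one $(u,v)\in\mathcal C$ such that the maps $F_1,\dots,F_N$ carry $u$ to $v$. Indeed, induction on $i$ shows that $u^i$ and $v^i$ must be the actual states at the start and end of pass $i$. Hence the acceptance probabilities under $P$ and $Q_h$ are the sums of $T_I(u,v)$ and $T_I^h(u,v)$ over $\mathcal A$. By \eqref{eq:below},
\begin{equation}\label{eq:adv}
\E_{h\sim\lambda}\Adv(P,Q_h)\le\sum_{(u,v)\in\mathcal A}\big(T_I(u,v)-\E_{h\sim\lambda}B_I^h(u,v)\big).
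\end{equation}

There are at most $4^S$ pairs of tuples. For any interval $J$, the entries of $T_J$ at rare pairs therefore sum to at most
\[
\zeta=4^Se^{-\Lambda}\le\frac1{50N}.
\]
In particular, rare pairs contribute at most $\zeta$ to \eqref{eq:adv}. On common pairs we apply \eqref{eq:expand} and Claim~\ref{cl:signal} with $\pi=\lambda$. Since $\sum_{\mathcal C}T_I(u,v)=1$, we get
\begin{equation}\label{eq:three}
\E_{h\sim\lambda}\Adv(P,Q_h)\le\zeta+\frac\delta2+\frac{8\Lambda N\sigma_\lambda^2}\delta+\sum_{(u,v)\in\mathcal C}\E_{h\sim\lambda}L_I^h(u,v).
\end{equation}

It remains to bound the loss. For $J=(c,t]\in\mathcal D(I)$, put
\[
q_J(w,w')=\sum_{(u,v)\in\mathcal C}T_{(0,c]}(u,w)\,T_J(w,w')\,T_{(t,N]}(w',v).
\]
By the uniqueness just proved, this is the probability under $P$ that the actual run has tuple $w$ at position $c$ and tuple $w'$ at position $t$. Hence $\sum_{w,w'}q_J(w,w')=1$. That event requires the observations in $J$ to carry $w$ to $w'$, so also $q_J(w,w')\le T_J(w,w')$. Using \eqref{eq:prefix} and \eqref{eq:excess}, and then Claim~\ref{cl:few} on the pairs that are common for $J$, we obtain
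\begin{align*}
\sum_{(u,v)\in\mathcal C}\E_{h\sim\lambda}L_I^h(u,v)
&\le4\delta\sum_{J\in\mathcal D(I)}\sum_{w,w'}q_J(w,w')\,\lambda(\mathcal B_J(w,w'))\\
&\le4\delta\sum_{J\in\mathcal D(I)}\Big(\frac{16\Lambda|J|\sigma_\lambda^2}{\delta^2}+\zeta\Big)
\le\frac{64(\ell-1)\Lambda N\sigma_\lambda^2}\delta+4\delta N\zeta .
\end{align*}
The last step uses that $\mathcal D(I)$ has fewer than $N$ intervals, of total length $(\ell-1)N$.

Finally, $\zeta+\delta/2+4\delta N\zeta\le0.01+0.125+0.02<1/6$. The remaining terms in \eqref{eq:three} sum to at most $64\ell\Lambda N\sigma_\lambda^2/\delta\le512\,n\Lambda\ell^2\sigma_\lambda^2$. Averaging over the seed and the first sample completes the proof. \qed

\subsection*{A.4 Proof of Theorem~\ref{thm:main}}

Let $\theta=1/(3072\,n\Lambda\ell^2)$, and let $\mathcal H\subseteq L_2(P)$ be the set of weak perturbations with $\Adv(P,Q_h)\ge1/3$. If $\mathcal H$ is empty there is nothing to prove. By Theorem~\ref{thm:avg}, every finitely supported $\lambda$ on $\mathcal H$ has $\sigma_\lambda^2\ge\theta$.

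The space $L_2(P)$ is separable, so $\mathcal H$ has a dense sequence $h_1,h_2,\dots$. For each $m$, let $\mathcal K_m$ be the compact convex set of positive semidefinite operators of trace at most one on the span of $h_1,\dots,h_m$. The finite-dimensional minimax theorem gives
\[
\max_{O\in\mathcal K_m}\min_{j\le m}\langle h_j,Oh_j\rangle
=\min_\lambda\max_{O\in\mathcal K_m}\E_{h\sim\lambda}\langle h,Oh\rangle
=\min_\lambda\sigma_\lambda^2\ge\theta ,
\]
where $\lambda$ ranges over distributions on $\{h_1,\dots,h_m\}$. Let $O_m$ be a maximizer, extended by zero on the orthogonal complement.

These operators have norm at most one. A diagonal argument on their matrix entries gives a subsequence that converges in the weak operator topology to a positive semidefinite $O$. Fatou's lemma gives $\operatorname{tr}O\le1$. We have $\langle h_j,Oh_j\rangle\ge\theta$ for all $j$, and hence $\langle h,Oh\rangle\ge\theta$ for all $h\in\mathcal H$.

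By the spectral theorem, $\langle h,Oh\rangle=\sum_j\langle h,\phi_j\rangle^2$ for functions with $\sum_j\|\phi_j\|^2\le1$. Choose measurable versions, and set them all to zero on the $P$-null set where $\sum_j\phi_j^2$ diverges. The kernel with these features is normalized for $P$, and
\[
\MMD_K^2(P,Q_h)=\sum_j\langle h,\phi_j\rangle^2\ge\theta\qquad(h\in\mathcal H).
\]

On the torus put $\mu_k=\sum_j|\widehat\phi_j(k)|^2$ for $k\in\Z^d$. Then $\sum_k\mu_k\le1$. If all translates of $h$ belong to $\mathcal H$, Parseval's identity gives
\[
\theta\le\int\sum_j\langle h(\cdot-z),\phi_j\rangle^2\,\mathrm dz=\sum_k\mu_k|\widehat h(k)|^2 .
\]
The right side is the squared MMD for the kernel $\sum_k\mu_k\cos(2\pi k'(x-y))$. \qed

\subsection*{A.5 Proof of Theorem~\ref{thm:circle}}

\noindent{\bf Upper bound with bounded memory.}
Let $q=\max(p,2)$. If $D(P,Q)\ge\pi(1200^2/n)^{1/q}$, Claim~\ref{cl:compare} gives $\MMD_{K^*}(P,Q)\ge1200/\sqrt n$. Apply Claim~\ref{cl:upper}.

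\medskip\noindent{\bf Upper bound without a memory limit.}
Let $\widehat P$ and $\widehat Q$ be the empirical distributions. For each $\omega$, the Mallows distance between $\widehat P^\omega$ and $P^\omega$ is at most $2\pi$ times the uniform distance between their distribution functions on $[0,2\pi)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the latter exceeds $z$ with probability at most $2e^{-2nz^2}$ \citep{Massart90}. Integrating over $z$ and $\omega$ gives $\E D(\widehat P,P)^p\le Cn^{-p/2}$, and likewise for $Q$. Reject when $D(\widehat P,\widehat Q)>\epsilon/2$. The triangle and Markov inequalities show that this test succeeds when $\epsilon$ is a large multiple of $n^{-1/2}$.

\medskip\noindent{\bf Lower bounds.}
After shrinking the given ball, we may assume that the density of $\mu$ is bounded below on a closed ball with center $\omega_0$ and radius $2\rho$ that does not contain the origin. Let $P$ be uniform on $[0,2\pi R]^d$. For $0<\tau\le1$ and $k\in\Z^d$ with $|k/R-\omega_0|\le\rho$, put
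\[
h_k(x)=\tau\sin(k'x/R).
\]
None of these $k$ is zero and no two are opposite. So the $h_k$ have mean zero and are orthogonal. For $R$ at least a suitable constant $R_0$, there are at least $cR^d$ of them.

The function $\varphi_{Q_{h_k}}-\varphi_P$ has modulus $\tau/2$ at $k/R$, and it is Lipschitz with constant $2\pi\sqrt d\,R\tau$. Its modulus is therefore at least $\tau/4$ within distance $1/(8\pi\sqrt d\,R)$ of $k/R$. After enlarging $R_0$, this distance is at most $\rho$. Consequently
\begin{equation}\label{eq:size}
D(P,Q_{h_k})\ge\Dsin_p(P,Q_{h_k})\ge c\,\tau R^{-d/p}.
\end{equation}

For unrestricted tests take $R=R_0$, $\tau=1/(2\sqrt n)$ and a single $k$. The $\chi^2$ divergence between the two laws of the data is $(1+\tau^2/2)^n-1\le e^{1/8}-1$. Their total variation distance is at most half its square root, which is less than $1/3$. Thus $\epsilon_D(n,S)\ge\epsilon_D(n,\infty)\ge cn^{-1/2}$.

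For $S$-bit tests take $\tau=\tau_0$ and $R=C(n/S)^{1/d}$. Since $S\le n$, a large $C$ ensures both that $R\ge R_0$ and that there are more than $6n/S$ perturbations. By Claim~\ref{cl:orth}, every $S$-bit test has advantage less than $1/3$ against one of them. Under \eqref{eq:range} we have $\Lambda\le3S$, so $\tau_0\ge1/(48S\ell)$. Eqn.~\eqref{eq:size} now gives
\[
\epsilon_D(n,S)\ge\frac c{S\log n}\Big(\frac Sn\Big)^{1/p},
\]
as required. \qed

\subsection*{A.6 Proofs of Theorem~\ref{thm:wass} and Theorem~\ref{thm:sob}}

Both lower bounds use the uniform distribution $P$ and the $R^d$ orthogonal perturbations
\begin{equation}\label{eq:waves}
h_k(x)=\tau\sin(2\pi k'x),\qquad k\in\{1,\dots,R\}^d .
\end{equation}

\noindent{\bf Proof of Theorem~\ref{thm:wass}:}
The function $\sin(2\pi k'x)/(2\pi|k|)$ is admissible in the definition of $\overline W_1$. Hence
\[
W_1(P,Q_{h_k})\ge\overline W_1(P,Q_{h_k})\ge\frac\tau{4\pi\sqrt d\,R}.
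\]
Take $\tau=\tau_0$ and $R=\lceil(7n/S)^{1/d}\rceil$. Claim~\ref{cl:orth} gives the lower bound.

For the upper bound we use the standard dyadic estimate for $W_1$ \citep[see, e.g.,][]{Weed19}. For arbitrary $P$ and $Q$, let $\nu_j$ be the vector of masses that $P-Q$ assigns to the dyadic cells of side $2^{-j}$. Approximate a $1$-Lipschitz function by its values at the cell centers, and telescope over the levels $j\le m$. This gives
\[
W_1(P,Q)\le\sqrt d\Big(2^{-m}+\sum_{j=1}^m2^{-j}\|\nu_j\|_1\Big)
\le\sqrt d\Big(2^{-m}+\sum_{j=1}^ma_j\|\nu_j\|_2\Big),
\]
where $a_j=2^{j(d/2-1)}$. Let $a=\sum_{j=1}^ma_j$, which is at most $C2^{m(d/2-1)}$ because $d\ge3$. The kernel
\[
K(x,y)=\sum_{j=1}^m\frac{a_j}a\,\one\{x\text{ and }y\text{ lie in the same cell of level }j\}
\]
has $K(x,x)=1$ and $\MMD_K^2=\sum_j(a_j/a)\|\nu_j\|_2^2$. The Cauchy--Schwarz inequality gives $\sum_ja_j\|\nu_j\|_2\le a\,\MMD_K$. With $m=\lceil(\log_2n)/d\rceil$,
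\[
\overline W_1\le W_1\le Cn^{-1/d}\big(1+\sqrt n\,\MMD_K\big),
\]
and Claim~\ref{cl:upper} applies.

Finally, $\overline W_1(\widehat P,P)$ is at most $\sqrt d$ times the largest difference between $\widehat P$ and $P$ on a half-space. For a class of sets of VC dimension $v$, this largest difference has expectation $O(\sqrt{v/n})$ \citep[Theorem 8.3.23]{Vershynin18}. Half-spaces have $v=d+1$. The plug-in test of Appendix~A.5 therefore gives $\epsilon_{\overline W_1}(n,\infty)\le Cn^{-1/2}$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:sob}:}
In \eqref{eq:waves} take $\tau=(\sqrt d\,R)^{-\beta}$. Then each $h_k$ satisfies the smoothness condition and has $L_2$ norm $\tau/\sqrt2$. Let
\[
R=\Big\lceil C\max\big\{(nS\ell^2)^{1/(2\beta+d)},\,(S\ell)^{1/\beta}\big\}\Big\rceil .
\]
For large $C$ we have $\tau\le\tau_0$ and $R^d>3072\,\tau^2n\Lambda\ell^2$. Claim~\ref{cl:orth} gives the lower bound.

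For the upper bound let $R=\lceil n^{1/(2\beta+d)}\rceil$ and
\[
K(x,y)=(2R+1)^{-d}\sum_{\|k\|_\infty\le R}\cos(2\pi k'(x-y)).
\]
Then $K(x,x)=1$. Splitting the Fourier series of $u$ at $\|k\|_\infty=R$ gives
\[
\|u\|_2^2\le R^{-2\beta}+(2R+1)^d\,\MMD_K^2\le Cn^{-\frac{2\beta}{2\beta+d}}\big(1+n\,\MMD_K^2\big).
\]
Claim~\ref{cl:upper} completes the proof. \qed

\end{document}
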